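# A sharp second-order minimax rate for the slopes of a partially linear additive model with rough components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slopes of a partially linear additive model with at least two additive components are estimated from i.i.d. data. The components are $\beta$-Hölder and the additive projections of the linear predictors are $\gamma$-Hölder, where $\beta,\gamma>0$ and $s=\beta+\gamma<1/2$. The design density is unknown, bounded away from zero and infinity, and has Lipschitz marginals. Under moment and nondegeneracy conditions, the minimax error in probability is shown to be

$$n^{-s}\exp\Big[-\{1+o(1)\}\sqrt{\tfrac12\, s(1-2s)\log n\,\log\log n}\,\Big].$$

The lower bound already holds for Gaussian noise, uniform marginals and a joint density confined to an arbitrarily narrow fixed band around 1. The upper bound is obtained by multilevel backfitting with more knots than observations.

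*Keywords:* Backfitting; Copula; Hilbert–Schmidt operator; Knots; Minimax lower bound; Semiparametric regression

## 1. Introduction

Additive structure is imposed on a regression function so that a multivariate problem can be solved with univariate accuracy. A standard instance is the partially linear additive model

$$Y_i=c_{00}+\mathbf c^T\mathbf T_i+\sum_{\alpha=1}^{d_2}m_\alpha(X_{i\alpha})+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathbf X_i,\mathbf T_i)=0,\tag{1}$$

in which $\mathbf X_i\in[0,1]^{d_2}$, $\mathbf T_i\in R^{d_1}$, and $\mathbf c=(c_{01},\ldots,c_{0d_1})^T$ is the vector of slopes. The linear predictors and the components are centered. We write $p_l(\mathbf X)$ for the $L^2$ projection of $T_l$ onto the additive functions of $\mathbf X$.

Ma and Yang (2011) proved that a spline estimator of $\mathbf c$ is $\sqrt n$-consistent under geometric mixing when the $m_\alpha$ have Lipschitz derivatives, a condition they regard as nearly minimal. For independent data, see Donald and Newey (1994) and Li (2000). Assumption (A4) of Ma and Yang treats the design asymmetrically: the marginal densities are smooth, while the joint density $f$ is only continuous and positive. We ask what accuracy such a design permits when the $m_\alpha$ are $\beta$-Hölder and the components of the $p_l$ are $\gamma$-Hölder, with $s=\beta+\gamma<1/2$.

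For a scalar covariate, the benchmark for bilinear functionals of this kind is $n^{-2s/(2s+1)}$, see Robins et al. (2008, 2009). Series methods with fewer terms than observations, including the cross-fitting of Newey and Robins (2018), come with a bias bound that is at best of order $n^{-s}$. For additive models, Wahl (2014) obtained upper bounds in terms of angles and Hilbert–Schmidt norms, with nuisance spaces of dimension up to $n/\log^4n$. Shen et al. (2020) studied the related problem of estimating the noise variance, including additive models under special designs. Without additivity, Aronow and Lopatto (2026) bracketed the minimax risk of variance estimation under a rough design to within a stretched-exponential factor. We know of no published lower bound for $\mathbf c$ in the present setting that exceeds the univariate benchmark.

We determine the minimax error up to and including the constant in its second-order term. Let

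$$\rho_n(t)=n^{-s}\exp\{-t(\log n\,\log\log n)^{1/2}\},\qquad \kappa=\{s(1-2s)/2\}^{1/2}.\tag{2}$$

For i.i.d. data, $d_2\ge2$, $\beta,\gamma>0$ and $s<1/2$, and under the design and moment conditions of Appendix A, the minimax error in probability is $\rho_n\{\kappa+o(1)\}$. It is larger than the univariate benchmark by a power of $n$, and smaller than $n^{-s}$ by more than any power of $\log n$. The constant $\kappa$ depends neither on the dimensions nor on the bounds for $f$.

The following informal calculation explains (2). Smooth marginals allow the spline Gram matrix to be normalized to the identity plus a matrix of bounded Hilbert–Schmidt norm. The latter has room for $k$ eigenvalues of size $k^{-1/2}$, so $k$ well-chosen backfitting steps reduce the bias by a factor of about $k^{-1/2}$ each. The relevant $k$ is roughly $(\log n)^{1/2}$, which makes this factor $e^{-\ell}$ with $\ell\approx\frac14\log\log n$. On the other hand, a step with $ne^u$ knots multiplies the variance by $e^u$. Climbing gradually to $ne^u$ knots leaves a bias of $n^{-s}e^{-su}$, takes $su/\ell$ steps, and gives a variance of $n^{-1}\exp\{su^2/(2\ell)\}$. Balancing the two yields $\kappa$. The lower bound shows that no estimator does better.

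Several ingredients are borrowed. Superlinear convergence for Hilbert–Schmidt perturbations of the identity is classical (Winther, 1980), and the passage from coarse to fine grids is that of cascadic multigrid (Bornemann and Deuflhard, 1996). Unbiased estimation of operator products comes from the theory of higher order influence functions (Robins et al., 2008). The lower bound uses a tridiagonal chain, as in lower bounds for iterative optimization (Nesterov, 2004), and the multivariate Mehler expansion (Slepian, 1972). Randomizing the design density and matching likelihoods on small clusters of observations is also the strategy of Aronow and Lopatto (2026).

Section 2 defines the estimator and states the theorems. Section 3 constructs the least favourable example, and Section 4 compares the result with two easier problems. Assumptions and proofs are collected in Appendix A.

## 2. The estimator and the minimax error

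Let $\mathcal P$ be the class of laws of $\mathbf Z=(\mathbf X,\mathbf T,Y)$ satisfying (1) and Assumptions (B1)–(B5) of Appendix A. These consist of the two Hölder conditions, the bounds $c_f\le f\le C_f$ with $0<c_f<1<C_f$, Lipschitz marginals, bounded coefficients and conditional moments, and nondegeneracy of $\mathbf T$ given $\mathbf X$. The observations are i.i.d. and $d_1,d_2$ are fixed. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$, and $\|\cdot\|$ for its norm or for the Euclidean norm.

Fix $0<\delta<\min(1/4,1-2s)$ and an integer $M\ge1$, and put

$$\lambda_+=(\log n)^{\delta-1/4},\qquad \ell_+=\log(1/\lambda_+),\qquad D=\lceil(\log n)^{1/2-\delta}\rceil .$$

Let $N_0$ and $L$ be the largest powers of two such that

$$N_0\le\frac{n}{\log^2n},\qquad(\log L)^2\le\frac{2(1-2s-\delta)\,\ell_+\log n}{sM(M+1)}.\tag{3}$$

For $0\le b\le M$, divide $[0,1]$ into $N_b=N_0L^b$ equal cells. Let $G_b$ be the space of additive functions whose components are constant on these cells. The spaces $G_b$ are nested.

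Split the sample into $\lceil\log n\rceil$ folds of size $n'=\lfloor n/\lceil\log n\rceil\rfloor$. From the first fold, compute histograms $\hat f_\alpha$ of the marginal densities, the number of bins being the largest power of two not exceeding $\log n$. If a bin is empty, set the estimator to zero. Otherwise define the symmetric kernels and operators

$$s_b(\mathbf x,\mathbf x')=\sum_{\alpha=1}^{d_2}\frac{N_b\,I(x_\alpha,x'_\alpha\text{ lie in the same cell of level }b)}{\hat f_\alpha(x_\alpha)},\qquad S_bg(\mathbf x)=\int s_b(\mathbf x,\mathbf x')g(\mathbf z')\,dP(\mathbf z').$$

Thus $I-S_b$ is one step of population backfitting at level $b$.

For $\vartheta\in\{\beta,\gamma\}$, let $k_{\vartheta,0}=\lceil\log n/\ell_+\rceil$, and let $k_{\vartheta,b}=\lceil\vartheta\log L/\ell_+\rceil$ for $b\ge1$. Given polynomials $\mathbf A=(A_0,\ldots,A_M)$ of degree at most $2D$ with $A_b(0)=1$, define

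$$Q_{\vartheta,b}(z)=A_b(z)(1-z)^{k_{\vartheta,b}},\qquad\mathcal Q_\vartheta=Q_{\vartheta,M}(S_M)\cdots Q_{\vartheta,0}(S_0),$$

$$\Lambda(\mathbf A;V)=\big(\langle\mathcal Q_\gamma T_l,\mathcal Q_\beta V\rangle\big)_{1\le l\le d_1}.\tag{4}$$

To estimate (4), expand it into terms of the form

$$\langle S_M^{i_M}\cdots S_0^{i_0}T_l,\ S_M^{j_M}\cdots S_0^{j_0}V\rangle.\tag{5}$$

In each operator factor, and in the inner product, replace $P$ by the empirical measure of a separate fold other than the first, according to a fixed assignment. A term has $O(\log n/\log\log n)$ factors, so there are enough folds for large $n$. The resulting statistic $\hat\Lambda(\mathbf A;V)$ is linear in $V$.

The polynomials $A_b$ should vanish at the eigenvalues of $S_b$ on $G_b$ that are far from 1. These eigenvalues are unknown, and the following choice avoids estimating them. Let $\mathcal W$ be the set of tuples $\mathbf W=(W_0,\ldots,W_M)$ with

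$$W_b(z)=\prod_{i=1}^D(1-w_{bi}z),\qquad 0\le w_{bi}\le2C_f/c_f .$$

Tuples are multiplied entry by entry. With $C_0$ as in (B1), define $(\hat{\mathbf c},\hat{\mathbf W})$ as a measurable minimizer of

$$\max_{\mathbf W'\in\mathcal W}\big\|\hat\Lambda(\mathbf W\mathbf W';\,Y-\mathbf c'^T\mathbf T)\big\|\quad\text{over }\mathbf c'\in[-C_0,C_0]^{d_1},\ \mathbf W\in\mathcal W.\tag{6}$$

**Theorem 1.** *Under Assumptions* (B1)–(B5) *with $\beta,\gamma>0$ and $s<1/2$, for every $t<\kappa$ there are $\delta$ and $M$ such that the estimator in* (6) *satisfies, as $n\to\infty$,*

$$\sup_{P\in\mathcal P}P\{\|\hat{\mathbf c}-\mathbf c\|>\rho_n(t)\}\to0 .$$

The converse holds on a much smaller class. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ for which every $X_\alpha$ is uniform, and $(T_1-p_1(\mathbf X),\ldots,T_{d_1}-p_{d_1}(\mathbf X),\varepsilon)$ is standard normal and independent of $\mathbf X$.

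**Theorem 2.** *Under Assumptions* (B1)–(B5) *with $\beta,\gamma>0$, $s<1/2$ and $d_2\ge2$, for every $t>\kappa$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde c}\ \sup_{P\in\mathcal P_0}P\{|\tilde c-c_{01}|>\rho_n(t)\}\ge1/2,$$

*where the infimum is over all estimators.*

For a class $\mathcal P'$, define the minimax error $R_n(\mathcal P')$ as the infimum of those $x$ for which some estimator has $\sup_{P\in\mathcal P'}P(\|\tilde{\mathbf c}-\mathbf c\|>x)\le1/4$. The two theorems immediately give the following.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\mathcal P_0\subset\mathcal P'\subset\mathcal P$, then*

$$\lim_{n\to\infty}\frac{\log\{n^sR_n(\mathcal P')\}}{(\log n\,\log\log n)^{1/2}}=-\Big\{\frac{s(1-2s)}2\Big\}^{1/2}.$$

## 3. The least favourable example

It suffices to take $d_1=1$ and $d_2=2$, since independent normal and uniform predictors with no effect on $Y$ can be appended. The example is a chain of $k$ hidden functions that depend alternately on $x_1$ and $x_2$. The design correlates each function with its neighbours. The predictor $T$ is attached to one end of the chain and the response to the other, so that the sign of the slope is revealed only by groups of observations that traverse the whole chain.

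Fix $\delta>0$ and put

$$\lambda=(\log n)^{-1/4-\delta},\qquad\ell=\log(1/\lambda),\qquad k=\big\lceil\{2s(1-2s+\delta)\log n/\ell\}^{1/2}\big\rceil,\qquad K_*=n\log n,$$

$$K_j=\Big\lceil K_*\min\big\{(4\lambda)^{-(j-1)/\gamma},\,(4\lambda)^{-(k-j)/\beta}\big\}\Big\rceil,\qquad1\le j\le k.\tag{7}$$

The resolutions $K_j$ rise from both ends of the chain to a peak. Let $\Delta$ be the adjacency matrix of the path $1,\ldots,k$, and let $\Gamma=I+\lambda\Delta$.

Fix an odd integer $r_0\ge4/\min(\beta,\gamma)$ and put $r=2r_0$. Let $\nu$ be the Gauss–Hermite law with $r+1$ atoms. It has the standard normal moments up to order $2r+1$, so the normalized Hermite polynomials of degree at most $r$ form an orthonormal basis of $L^2(\nu)$.

Choose a Lipschitz function $\psi$ supported on $[-1,1]$ with

$$\int\psi=0,\qquad\psi^2(x)+\psi^2(x-1)=1\quad(0\le x\le1).$$

For instance, put $\psi(x)=\cos\omega(x)$ and $\psi(x-1)=\sin\omega(x)$ for $x\in[0,1]$. Here $\omega$ moves from $0$ to $5\pi/2$ at constant speed, except for a pause at $5\pi/4$ whose length $q$ solves $4(1-q)/(5\pi)=\sqrt2\,q$.

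Let $\mathbf u=(u_{j,J})$ have independent entries with law $\nu$. Put $\alpha(j)=1$ for odd $j$ and $\alpha(j)=2$ for even $j$, and define

$$\xi_j(\mathbf x)=\sum_{J\in\mathbb Z}u_{j,\,J\bmod K_j}\,\psi(K_jx_{\alpha(j)}-J),\qquad\boldsymbol\xi=(\xi_1,\ldots,\xi_k)^T .$$

Distances in $[0,1]$ are taken modulo 1. We say that $u_{j,J}$ belongs to coordinate $\alpha(j)$, and that it is *active* at $\mathbf x$ if $x_{\alpha(j)}$ is at distance less than $1/K_j$ from $J/K_j$.

The design density that would be easiest to analyze is the ratio of the $\mathrm N(0,\Gamma)$ and $\mathrm N(0,I)$ densities at $\boldsymbol\xi(\mathbf x)$,

$$\Phi(\mathbf x)=(\det\Gamma)^{-1/2}\exp\{-\boldsymbol\xi^T(\Gamma^{-1}-I)\boldsymbol\xi/2\}.$$

It is not uniformly bounded, so we replace it by a bounded function that acts in the same way on polynomials of degree at most $r$. With independent standard normal $\zeta_j$ and $\mathrm i^2=-1$, let

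$$F_0(\mathbf x)=\sum_{q=0}^r\frac1{q!}\,E_\zeta\Big\{\lambda\sum_{j=1}^{k-1}(\xi_j+\mathrm i\zeta_j)(\xi_{j+1}+\mathrm i\zeta_{j+1})\Big\}^q.\tag{8}$$

This is real, and is the truncated Mehler expansion of $\Phi$. Put $e_0=\min(1-c_f,\,C_f-1,\,1/2)/8$ and $H=\operatorname{sign}(F_0-1)\,(|F_0-1|-e_0)_+$.

For functions of $\mathbf u$, let $\mathsf P_\alpha$ be the orthogonal projection onto polynomials of total degree at most $r$ in the coefficients of coordinate $\alpha$, the other coefficients being held fixed. Define

$$F=F_0-(I-\mathsf P_1)(I-\mathsf P_2)H,\qquad f=F-h_1-h_2+h_0,\tag{9}$$

where $h_1(x_1)=\int(F-1)\,dx_2$, $h_2(x_2)=\int(F-1)\,dx_1$ and $h_0=\int(F-1)\,d\mathbf x$.

Finally, let $a_\vartheta=K_*^{-\vartheta}/\log n$ and

$$\tau=a_\gamma(\Gamma^{-1}\boldsymbol\xi)_1,\qquad\mu=a_\beta(\Gamma^{-1}\boldsymbol\xi)_k,\qquad c_*=-a_\beta a_\gamma(\Gamma^{-1})_{1k}.\tag{10}$$

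For $\theta=\pm1$, let $P_{\theta,\mathbf u}$ be the law under which $\mathbf X$ has density $f$ and

$$T=\tau(\mathbf X)+\eta,\qquad Y=\theta c_*T+\theta\{\mu(\mathbf X)-c_*\tau(\mathbf X)\}+\varepsilon,\tag{11}$$

where $\eta,\varepsilon$ are standard normal and independent of each other and of $\mathbf X$. Its slope is $\theta c_*$. Appendix A shows that these laws belong to $\mathcal P_0$ for large $n$, and that after averaging over $\mathbf u$ the two signs are asymptotically indistinguishable.

## 4. Comparison with easier problems

Theorem 2 needs both a second component and an unknown joint density. The next statement follows from the second-order constructions of Robins et al. (2008) and is included only for comparison.

**Proposition 1.** *Under the assumptions of Theorem 1, if $d_2=1$ or if $f$ is known, some estimator of $\mathbf c$ has error $O_p\{n^{-2s/(2s+1)}\}$ uniformly over the class.*

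Since $2s/(2s+1)>s$, not knowing the copula of the predictors costs a power of $n$. This is so even if the copula density is known to lie between $0.99$ and $1.01$. Independent observations are geometrically mixing, so Theorem 2 also applies to the time series setting of Ma and Yang (2011). It limits every extension of their Theorem 2 that is uniform over these Hölder classes.

Theorem 1 is proved for independent data only. Its estimator uses $\beta$, $\gamma$ and the constants of the class, and is meant to establish sharpness rather than for routine use. The case $\gamma=0$ is not settled here, because the example needs $r$ to be fixed.

## Appendix A

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that may depend on the class and on $\delta$ and $M$, but not on $n$ or $P$. Fix $0<c_f<1<C_f$ and $C_0\ge4$, and write

$$\|g\|_{(\vartheta)}=\sup_x|g(x)|+\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^\vartheta}.$$

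The assumptions are as follows.

(B1) For all $\alpha$, $Em_\alpha(X_\alpha)=0$ and $\|m_\alpha\|_{(\beta)}\le C_0$. Also $|c_{0l}|\le C_0$ for $0\le l\le d_1$.

(B2) The observations are i.i.d., with $E(\varepsilon\mid\mathbf X,\mathbf T)=0$ and $E(\varepsilon^2\mid\mathbf X,\mathbf T)\le C_0$.

(B3) The density $f$ of $\mathbf X$ is continuous, $c_f\le f\le C_f$, and its marginals $f_\alpha$ have Lipschitz constant at most $C_0$.

(B4) $E\mathbf T=0$, $E(T_l^4\mid\mathbf X)\le C_0$ for all $l$, and $\operatorname{cov}(\mathbf T\mid\mathbf X)\ge C_0^{-1}I$.

(B5) For all $l$, $p_l(\mathbf x)=\sum_\alpha p_{l\alpha}(x_\alpha)$ with $\|p_{l\alpha}\|_{(\gamma)}\le C_0$.

Lemmas A.1–A.3 concern the estimator. By (B3) and Hoeffding's inequality, $\max_\alpha\sup|\hat f_\alpha-f_\alpha|\le C/\log n$ with probability tending to 1, uniformly over $\mathcal P$. In these three lemmas we condition on a first fold for which this holds.

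**Lemma A.1.** *The operator $S_b$ is self-adjoint and vanishes on $G_b^\perp$. Its eigenvalues on $G_b$ lie in $[c_f/(2C_f),\,2d_2]$, and at most $D$ of them lie outside $[1-\lambda_+,1+\lambda_+]$.*

**Proof.** The first statement follows from the form of $s_b$. Let $\Pi_\alpha$ be the projection onto the space $G_{b\alpha}$ of step functions of $x_\alpha$, and let $S^0=\sum_\alpha\Pi_\alpha$. The $\alpha$-th summand of $S_b$ is $\Pi_\alpha$ multiplied by the ratio of the cell average of $f_\alpha$ to $\hat f_\alpha$. Hence $S_b-S^0$ has operator norm at most $C/\log n$.

Write $S^0=JJ^*$, where $J:\bigoplus_\alpha G_{b\alpha}\to G_b$ is summation. Every $g\in G_b$ is a sum of components $g_\alpha$ that are orthogonal under Lebesgue measure, and these satisfy $\sum_\alpha\|g_\alpha\|^2\le(C_f/c_f)\|g\|^2$. Therefore $\|g\|^2\le\|J^*g\|(C_f/c_f)^{1/2}\|g\|$, and the eigenvalues $z_i$ of $S^0$ on $G_b$ lie in $[c_f/C_f,\,d_2]$.

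The $z_i$ are the nonzero eigenvalues of $J^*J$. In the basis of normalized cell indicators, the diagonal blocks of $J^*J$ are identities, and all other entries are at most $C_f/(c_fN_b)$. Thus $\sum_i(z_i-1)^2\le(d_2C_f/c_f)^2$. At most $C\lambda_+^{-2}\le D$ of the $z_i$ differ from 1 by more than $\lambda_+/2$, and Weyl's inequality completes the proof. □

By Lemma A.1 there is $\mathbf W^*\in\mathcal W$ such that each $W_b^*$ vanishes at all eigenvalues of $S_b$ on $G_b$ outside $[1-\lambda_+,1+\lambda_+]$. Put $V_0=Y-\mathbf c^T\mathbf T$ and $\tilde T_l=T_l-p_l(\mathbf X)$.

**Lemma A.2.** *Uniformly in $\mathbf W\in\mathcal W$,*

$$\|\Lambda(\mathbf W^*\mathbf W;V_0)\|\le C^DN_M^{-s},\qquad\Lambda(\mathbf W^*\mathbf W;T_{l'})=\big(E\tilde T_l\tilde T_{l'}\big)_{1\le l\le d_1}+o(1).$$

**Proof.** Take $\mathbf A=\mathbf W^*\mathbf W$. The operator $Q_{\vartheta,b}(S_b)$ is the identity on $G_b^\perp$. On $G_b$ its norm is at most $C^D\lambda_+^{k_{\vartheta,b}}$. This is at most $C^D/n$ for $b=0$, and at most $C^DL^{-\vartheta}$ for $b\ge1$. Since $D=o(\log L)$, each $\mathcal Q_\vartheta$ is a contraction.

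Let $g$ be additive with components of bounded $\vartheta$-Hölder norm. Put $g_{-1}=g$ and $g_b=Q_{\vartheta,b}(S_b)g_{b-1}$. Because $Q_{\vartheta,b}(0)=1$ and the spaces are nested, $g_{b-1}-g\in G_b$. If $\Pi^b$ is the projection onto $G_b$, it follows that

$$g_b=(I-\Pi^b)g+Q_{\vartheta,b}(S_b)\Pi^bg_{b-1}.$$

Hence $\|g_0\|\le CN_0^{-\vartheta}$ and $\|g_b\|\le CN_b^{-\vartheta}+C^DL^{-\vartheta}\|g_{b-1}\|$. As $M$ is fixed, $\|\mathcal Q_\vartheta g\|\le C^DN_M^{-\vartheta}$.

Now $V_0=\bar m+\varepsilon$ with $\bar m=c_{00}+\sum_\alpha m_\alpha$. The variables $\tilde T_l$ and $\varepsilon$ are orthogonal to all additive functions, so $\mathcal Q_\vartheta$ fixes them. Also $\langle\tilde T_l,\varepsilon\rangle=0$. Consequently,

$$\langle\mathcal Q_\gamma T_l,\mathcal Q_\beta V_0\rangle=\langle\mathcal Q_\gamma p_l,\mathcal Q_\beta\bar m\rangle,\qquad\langle\mathcal Q_\gamma T_l,\mathcal Q_\beta T_{l'}\rangle=E\tilde T_l\tilde T_{l'}+\langle\mathcal Q_\gamma p_l,\mathcal Q_\beta p_{l'}\rangle.$$

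Both claims follow from the Cauchy–Schwarz inequality. □

**Lemma A.3.** *For $V\in\{V_0,T_1,\ldots,T_{d_1}\}$,*

$$E\sup_{\mathbf W,\mathbf W'\in\mathcal W}\|\hat\Lambda(\mathbf W\mathbf W';V)-\Lambda(\mathbf W\mathbf W';V)\|\le n^{-s-\delta/2+o(1)}.$$

**Proof.** For a random function $g$ and an independent observation $\mathbf Z$, put

$$\|g\|_*^2=\sup_{\mathbf x}E\{g^2(\mathbf Z)\mid\mathbf X=\mathbf x\}+n'\sup_{\|h\|\le1}\operatorname{var}\langle g,h\rangle,$$

where the expectation is also over $g$, and $h$ is nonrandom. Let $\hat S_b$ be the empirical version of $S_b$ from a fold independent of $g$. Since $0\le s_b\le CN_b$ and $Es_b(\mathbf x,\mathbf X)\le C$,

$$E\{\hat S_bg(\mathbf x)\}^2\le E\{S_bg(\mathbf x)\}^2+\frac1{n'}E\{s_b^2(\mathbf x,\mathbf X)g^2(\mathbf Z)\}\le C\Big(1+\frac{N_b}{n'}\Big)\|g\|_*^2 .$$

By symmetry of $s_b$, $\langle\hat S_bg,h\rangle$ is the fold average of $g\,S_bh$. Thus

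$$n'\operatorname{var}\langle\hat S_bg,h\rangle\le E(g\,S_bh)^2+n'\operatorname{var}\langle g,S_bh\rangle\le\|S_bh\|^2\|g\|_*^2 .$$

As $N_0\le n'$, these inequalities give

$$\|\hat S_bg\|_*^2\le CL^b\|g\|_*^2.\tag{A.1}$$

The estimate of a term (5) is the average of $gg'$ over a further fold, where $g$ and $g'$ are the independent empirical versions of its two arguments. It is unbiased, and its variance is at most

$$\frac1{n'}E\{g^2(\mathbf Z)g'^2(\mathbf Z)\}+E\operatorname{var}(\langle g,g'\rangle\mid g')+\operatorname{var}\langle Eg,g'\rangle .$$

If at least one operator is present, then $g$ or $g'$ is a function of $\mathbf X$ alone, and each of the three summands is at most $\|g\|_*^2\|g'\|_*^2/n'$. If none is present, the variance is at most $ET_l^2V^2/n'\le C/n'$.

There are $O(\log n/\log\log n)$ operators, so the constants in (A.1) contribute a factor $n^{o(1)}$. At a level $b\ge1$ their number is at most

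$$k_{\beta,b}+k_{\gamma,b}+4D=\{1+o(1)\}\,s\log L/\ell_+ .$$

By (3), the variance of every term is therefore at most

$$n^{-1+o(1)}\exp\Big\{\frac{M(M+1)}2\cdot\frac{s\log^2L}{\ell_+}\Big\}\le n^{-2s-\delta+o(1)} .$$

The expansion of (4) has at most $(\log n)^{2M+2}$ terms. Its coefficients are bounded by $\exp\{O(\log n/\log\log n)\}$, uniformly in $\mathbf W$ and $\mathbf W'$. Summing the standard deviations proves the lemma. □

The remaining lemmas use the notation of Section 3. We write $E^\nu$ for expectation over $\mathbf u$, and $E^{\mathrm G}$ for expectation when the entries of $\mathbf u$ are instead independent standard normal. The functions $\Phi$ and $F_0$ are defined in both cases, whereas $F$ is used only under $\nu$.

**Lemma A.4.** *The function $F$ is continuous in $\mathbf x$, depends only on the coefficients active at $\mathbf x$, and satisfies $|F-1|\le2e_0$. Let $U_1,U_2$ be the vectors of active coefficients of the two coordinates. For every polynomial $g$ of degree at most $r$,*

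$$E^\nu\{F(\mathbf x)g(U_2)\mid U_1\}=E^{\mathrm G}\{\Phi(\mathbf x)g(U_2)\mid U_1\}\tag{A.2}$$

*at every value of $U_1$ possible under $\nu$. The right side is a polynomial in $U_1$ of degree at most that of $g$, and equals 1 when $g=1$. The same holds with the coordinates exchanged.*

**Proof.** The $\mathsf P_\alpha$ are commuting linear operators that do not depend on $\mathbf x$. They are diagonal in the product Hermite basis, so they introduce no dependence on new coefficients. This proves the first two assertions.

Fix $U_1$ and the $\zeta_j$ with $j$ odd. The expression in braces in (8) is then a sum of independent centered terms indexed by the even $j$. The $\xi_j$ are bounded. Applying the Marcinkiewicz–Zygmund inequality and then integrating over the odd $\zeta_j$, we find that its $L^p$ norm given $U_1$ is at most $C_p\lambda\sqrt k$ for each fixed $p\ge2$. Since $k\le(\log n)^{1/2}$, we have $\lambda\sqrt k\le(\log n)^{-\delta}$. Hence

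$$E^\nu(|H|\mid U_1)\le e_0^{1-p}E^\nu(|F_0-1|^p\mid U_1)\le C_p(\log n)^{-\delta p},$$

uniformly in $\mathbf x$ and $U_1$. The same bound holds given $U_2$.

Each $U_\alpha$ has at most $k+1$ entries. There are thus at most $Ck^r$ basis polynomials of degree at most $r$ in $U_\alpha$, and each is bounded by $C$ on the support. It follows that

$$|\mathsf P_1H|+|\mathsf P_2H|+|\mathsf P_1\mathsf P_2H|\le C_pk^{2r}(\log n)^{-\delta p},$$

which tends to zero when $p>r/\delta$. Since $|F_0-H-1|\le e_0$, (9) gives $|F-1|\le2e_0$.

To prove (A.2), write $\lambda\sum_j\xi_j\xi_{j+1}=U_1^T\Xi U_2$. The $\xi_j(\mathbf x)$ are orthonormal linear forms in $(U_1,U_2)$. Tilting the standard normal law by $\Phi$ therefore gives a normal law with standard marginals for $U_1$ and $U_2$ and cross-covariance $\Xi$. Under this law, $U_2$ given $U_1$ is $\mathrm N(\Xi^TU_1,\,I-\Xi^T\Xi)$. This proves the statements about the right side of (A.2), and also

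$$E^{\mathrm G}\big(\Phi\,e^{v^TU_2-\|v\|^2/2}\mid U_1\big)=\exp\big(U_1^T\Xi v-\|\Xi v\|^2/2\big).\tag{A.3}$$

Let $U_1',U_2'$ be further independent standard normal vectors. The expression in braces in (8) may be replaced by $(U_1+\mathrm iU_1')^T\Xi(U_2+\mathrm iU_2')$. For standard normal $U_2$, every polynomial $g$ satisfies $Eg(v+U_2+\mathrm iU_2')=g(v)$. Hence

$$E^{\mathrm G}\big(F_0\,e^{v^TU_2-\|v\|^2/2}\mid U_1\big)=\sum_{q=0}^r\frac1{q!}E_{U_1'}\{(U_1+\mathrm iU_1')^T\Xi v\}^q .$$

This is the Taylor polynomial of degree $r$ in $v$ of (A.3). Differentiating at $v=0$ shows that $\Phi$ may be replaced by $F_0$ on the right of (A.2).

Next, $F_0g$ has degree at most $2r$ in $U_2$, so $E^{\mathrm G}$ may be replaced by $E^\nu$. Finally, $F-F_0$ lies in the range of $I-\mathsf P_2$, so it is orthogonal to $g$ for every fixed $U_1$. □

**Lemma A.5.** *Every $P_{\theta,\mathbf u}$ belongs to $\mathcal P_0$, and*

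$$|c_*|\ge\rho_n\{\kappa_\delta+o(1)\},\qquad\kappa_\delta=\{2s(1-2s+\delta)(1/4+\delta)\}^{1/2}.$$

**Proof.** By (9) and Lemma A.4, $f$ is continuous, has uniform marginals and satisfies $|f-1|\le8e_0$. Each $\xi_j$ integrates to zero, which gives the centering conditions.

The Neumann series gives $|(\Gamma^{-1})_{jj'}|\le2(2\lambda)^{|j-j'|}$. Each $\xi_j$ is bounded and $CK_j$-Lipschitz, so $\|\xi_j\|_{(\vartheta)}\le CK_j^\vartheta$. By (7), each component of $\tau$ has $\gamma$-Hölder norm at most

$$Ca_\gamma\sum_j(2\lambda)^{j-1}K_j^\gamma\le\frac C{\log n}\sum_j2^{-(j-1)}=o(1).$$

The same argument applies to $\mu$ with exponent $\beta$. Moreover,

$$|\tau|\le Ca_\gamma,\qquad|\mu|\le Ca_\beta,\qquad|c_*|\le2a_\beta a_\gamma.\tag{A.4}$$

Since $\max_jK_j=n^{1+o(1)}$, the components of $c_*\tau$ have $\beta$-Hölder norm at most $n^{-2\gamma+o(1)}$. The additive projection of $T$ is $\tau$, and $E(T^4\mid\mathbf X)=3+o(1)$. Thus (B1)–(B5) hold.

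Lastly, $|(\Gamma^{-1})_{1k}|=\lambda^{k-1}/\det\Gamma$, and $\det\Gamma\le1$ by Hadamard's inequality. Hence $|c_*|\ge n^{-s}(\log n)^{-3}e^{-k\ell}$, where $k\ell=\{\kappa_\delta+o(1)\}(\log n\log\log n)^{1/2}$. □

Call two distinct observations *$\alpha$-neighbours* if their $\alpha$-th coordinates are within distance $2/K_*$. A *cluster* is a connected component of the graph that joins all neighbours. An *alternating walk* is a sequence of observations whose successive steps join 1-neighbours and 2-neighbours in turn, starting with either type. Let $\mathcal A$ be the set of designs $(\mathbf X_1,\ldots,\mathbf X_n)$ for which no alternating walk visits an observation twice and every cluster has at most $\log n$ members.

Call $(i,i')$ *linked* if there are sequences $i=i_0,\ldots,i_q=i'$ and $1=j_1,\ldots,j_q=k$ with the following properties. Successive $j$'s differ by 1 and successive $i$'s are distinct. For each $p$, the $\alpha(j_p)$-th coordinates of observations $i_{p-1}$ and $i_p$ are within distance $2/K_{j_p}$. Let $\mathcal L$ be the number of linked pairs.

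**Lemma A.6.** (i) *Uniformly over design densities bounded by 2, $P(\mathcal A)\to1$.* (ii) *Under the uniform design, $E(\mathcal LI_{\mathcal A})\le n^{2s-\delta+o(1)}$.*

**Proof.** (i) An alternating walk with a repetition contains a cycle through $q\ge2$ distinct observations that uses both coordinates. The edges in either coordinate form a forest. For a given cycle, the $q$ distance constraints therefore have probability at most $2^q(4/K_*)^q$. The union bound is $2\sum_{q\ge2}(8n/K_*)^q\to0$.

A cluster with at least $q=\lceil\log n\rceil$ members contains a tree on $q$ observations. By Cayley's formula, the probability of this is at most

$$\binom nq q^{q-2}\,2^{q-1}\,2^q(4/K_*)^{q-1}\le2en(16e/\log n)^{q-1}\to0 .$$

(ii) On $\mathcal A$, the observations $i_0,\ldots,i_q$ in a link are distinct. There are at most $2^q$ sequences $j_1,\ldots,j_q$, and each visits all of $1,\ldots,k$. Hence

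$$E(\mathcal LI_{\mathcal A})\le n\sum_{q\ge k}2^q\Big(\frac{4n}{K_*}\Big)^{q-k}\prod_{j=1}^k\frac{4n}{K_j}\le2n\prod_{j=1}^k\frac{8n}{K_j}.$$

By (7) and the choice of $k$,

$$\sum_{j=1}^k\log\frac{K_j}{8n}\ge\log\frac1{4\lambda}\sum_{j=1}^k\min\Big(\frac{j-1}\gamma,\frac{k-j}\beta\Big)=\{1+o(1)\}\frac{\ell k^2}{2s}=\{1-2s+\delta+o(1)\}\log n .\qquad\square$$

**Lemma A.7.** *Fix a design in $\mathcal A$. For every set $\mathcal C$ of observations and every polynomial $g(\mathbf u)$ of total degree at most $r$,*

$$E^\nu\Big\{g\prod_{i\in\mathcal C}F(\mathbf X_i)\Big\}=E^{\mathrm G}\Big\{g\prod_{i\in\mathcal C}\Phi(\mathbf X_i)\Big\},$$

*and both sides equal 1 when $g=1$.*

**Proof.** A nonempty $\mathcal C$ contains an observation $i$ that, for some $\alpha$, has no $\alpha$-neighbour in $\mathcal C$. Otherwise an alternating walk could be continued forever. The coefficients of coordinate $\alpha$ that are active at $\mathbf X_i$ appear in no other factor of the product.

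Integrate these coefficients out, holding all others fixed. By Lemma A.4, this removes the factor $i$ and replaces $g$ on both sides by the same polynomial, again of total degree at most $r$. The constant polynomial 1 is unchanged. Repeat until $\mathcal C$ is empty, when the identity follows from the matching moments.

For $g=1$ the integrations are justified by Tonelli's theorem. This shows that the tilt of $E^{\mathrm G}$ by $\prod_i\Phi(\mathbf X_i)$ is a probability law. It is centered normal, since its log density is a quadratic form plus a constant. All polynomials are therefore integrable, which justifies the general case. □

For a design in $\mathcal A$, let $\mathbb G_\theta$ be the law of $(T_i,Y_i)_{i\le n}$ generated by (11) when $\mathbf u$ is drawn from the standard normal law tilted by $\prod_{i\le n}\Phi(\mathbf X_i)$. Let $\mathbb F_\theta$ be the corresponding law when $\mathbf u$ is drawn from the product of the laws $\nu$, tilted by $\prod_{i\le n}F(\mathbf X_i)$. We write $\|\cdot\|_1$ for the $L^1$ distance between measures.

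**Lemma A.8.** *Uniformly over designs in $\mathcal A$,*

$$\|\mathbb G_1-\mathbb G_{-1}\|_1\le Ca_\beta a_\gamma\sqrt{\mathcal L},\qquad\|\mathbb F_\theta-\mathbb G_\theta\|_1\le C/n .$$

**Proof.** Stack the $\xi_j(\mathbf X_i)$ into one vector indexed by $(i,j)$, and let $\Gamma$ and $\Delta$ act on the index $j$. Before tilting, this vector has covariance $I+\Omega$. The entry of $\Omega$ at $((i,j),(i',j'))$ vanishes unless $j=j'$, $i\ne i'$, and the $\alpha(j)$-th coordinates of the two observations are within distance $2/K_j$.

The covariance $\Sigma$ after tilting satisfies

$$\{I+(I+\Omega)(\Gamma^{-1}-I)\}\Sigma=I+\Omega .$$

This holds even if $I+\Omega$ is singular. Indeed, if the stacked vector is $\Psi\mathbf u$, then $\Psi\Psi^T=I+\Omega$ and $\Sigma=\Psi\{I+\Psi^T(\Gamma^{-1}-I)\Psi\}^{-1}\Psi^T$.

The matrix in braces on the left equals $(I-\lambda\Omega\Delta)\Gamma^{-1}$. The entries of powers of $\Omega\Delta$ are sums over alternating walks, so $\Omega\Delta$ is nilpotent on $\mathcal A$. Using $I+\Omega=(I-\lambda\Omega\Delta)+\Omega\Gamma$, we obtain

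$$\Gamma^{-1}\Sigma\Gamma^{-1}=\Gamma^{-1}+\sum_{q\ge0}\lambda^q(\Omega\Delta)^q\Omega.\tag{A.5}$$

The sum has no nonzero entry with $i=i'$, because no alternating walk returns to its start. Its entry at $((i,1),(i',k))$ vanishes unless $(i,i')$ is linked.

Write $\tau_i=\tau(\mathbf X_i)$, $\mu_i=\mu(\mathbf X_i)$ and $v_i=c_*(T_i-\tau_i)+\mu_i$, so that $Y_i=\theta v_i+\varepsilon_i$. The law $\mathbb G_\theta$ is centered normal. Its covariance $\Sigma_\theta$ depends on $\theta$ only through the cross block $\theta B$, where

$$B_{ii'}=\operatorname{cov}(T_i,v_{i'})=c_*I(i=i')+\operatorname{cov}(\tau_i,\mu_{i'}).$$

By (10) and (A.5), $B_{ii}=0$, and $B_{ii'}=0$ for pairs that are not linked. Also $\operatorname{var}\tau_i\le2a_\gamma^2$ and $\operatorname{var}\mu_i\le2a_\beta^2$. Thus $\sum B_{ii'}^2\le4a_\beta^2a_\gamma^2\mathcal L$.

The noise in (11) ensures that $\Sigma_\theta\ge I/2$. The sum of the two Kullback–Leibler divergences between $\mathbb G_1$ and $\mathbb G_{-1}$ is therefore

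$$\tfrac12\operatorname{tr}\{\Sigma_{-1}^{-1}(\Sigma_1-\Sigma_{-1})\Sigma_1^{-1}(\Sigma_1-\Sigma_{-1})\}\le C\sum_{i,i'}B_{ii'}^2 .$$

Pinsker's inequality gives the first claim.

For the second claim, note that different clusters use disjoint sets of coefficients. They are thus independent under both $\mathbb F_\theta$ and $\mathbb G_\theta$. On a cluster $\mathcal C$, the density of either law relative to the standard normal law is the corresponding tilted expectation of $e^w$, where

$$w=\sum_{i\in\mathcal C}\big(\tau_iT_i-\tau_i^2/2+\theta v_iY_i-v_i^2/2\big).$$

For fixed $(T_i,Y_i)$, this is a polynomial of degree at most 2 in $\mathbf u$. By Lemma A.7, the Taylor polynomial $e_{r_0}(w)=\sum_{q\le r_0}w^q/q!$ has the same expectation under the two tilts. Because $r_0$ is odd, $e^w\ge e_{r_0}(w)$ for all real $w$. So the density of $\mathbb F_\theta$ exceeds that of $\mathbb G_\theta$ by at most the tilted $\nu$-expectation of $e^w-e_{r_0}(w)$.

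Suppose $|T_i|,|Y_i|\le\log n$ for all $i\in\mathcal C$. Then (A.4) gives

$$|w|\le C(a_\beta+a_\gamma)\log^2n\le n^{-\min(\beta,\gamma)/2}$$

for every $\mathbf u$ possible under $\nu$. By the choice of $r_0$, the excess is at most $n^{-2}$. The complementary region has $\mathbb F_\theta$-probability at most $n^{-2}$, by (A.4) and the normal tail bound. The two probability laws of the cluster are thus within $4n^{-2}$ in $L^1$. Summing over at most $n$ clusters proves the second claim. □

**Proof of Theorem 1.** Put $b_n=C^DN_M^{-s}+n^{-s-\delta/4}$, with $C$ as in Lemma A.2. By (B4), the matrix $(E\tilde T_l\tilde T_{l'})$ is at least $C_0^{-1}I$. By Lemmas A.2 and A.3, the following two statements hold for all $\mathbf W\in\mathcal W$ simultaneously, with probability tending to 1 uniformly over $\mathcal P$:

(a) $\|\hat\Lambda(\mathbf W^*\mathbf W;Y-\mathbf c^T\mathbf T)\|\le b_n$;

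(b) the matrix with columns $\hat\Lambda(\mathbf W^*\mathbf W;T_{l'})$ has smallest singular value at least $1/(2C_0)$.

By (a), the criterion (6) is at most $b_n$ at $(\mathbf c,\mathbf W^*)$, and hence also at $(\hat{\mathbf c},\hat{\mathbf W})$. Taking $\mathbf W'=\mathbf W^*$ there gives

$$\|\hat\Lambda(\hat{\mathbf W}\mathbf W^*;Y-\hat{\mathbf c}^T\mathbf T)\|\le b_n .$$

Compare this with (a) for $\mathbf W=\hat{\mathbf W}$. The two tuples of polynomials coincide, so linearity and (b) give $\|\hat{\mathbf c}-\mathbf c\|\le4C_0b_n$.

By (3), and since $D=o\{(\log n)^{1/2}\}$,

$$b_n=\rho_n\Big[\Big\{2s(1-2s-\delta)\Big(\frac14-\delta\Big)\frac M{M+1}\Big\}^{1/2}+o(1)\Big].$$

The square root exceeds any given $t<\kappa$ when $\delta$ is small and $M$ is large. □

**Proof of Theorem 2.** Choose $\delta$ so that $\kappa_\delta<t$, and let $\bar P_\theta=E^\nu P_{\theta,\mathbf u}^{\otimes n}$. Let $\bar Q_\theta$ be the measure obtained from $\bar P_\theta$ by replacing $f$ with $F$ and restricting the design to $\mathcal A$. By Lemma A.7, the design has Lebesgue density $I_{\mathcal A}$ under $\bar Q_\theta$, and the conditional law of the remaining data is $\mathbb F_\theta$. In particular, $\bar Q_\theta$ has mass at most 1. Lemmas A.6(ii) and A.8 give

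$$\|\bar Q_1-\bar Q_{-1}\|_1\le C/n+Ca_\beta a_\gamma\, n^{s-\delta/2+o(1)}\to0.\tag{A.6}$$

It remains to compare $\bar P_\theta$ with $\bar Q_\theta$. By (A.2) with $g=1$, the expectation $E^\nu[\{F(\mathbf x)-1\}\{F(\mathbf x')-1\}]$ vanishes unless $\mathbf x$ and $\mathbf x'$ are within distance $2/K_*$ in both coordinates. Hence

$$E^\nu\int h_\alpha^2\le C/K_*\quad(\alpha=1,2),\qquad E^\nu h_0^2\le C/K_*^2 .$$

Put $\chi=\int(F-f)^2/f$. Since $n/K_*\to0$, both $n\chi$ and $nh_0$ tend to zero in probability. By the Cauchy–Schwarz inequality,

$$\Big(\int|F^{\otimes n}-f^{\otimes n}|\Big)^2\le(1+2h_0+\chi)^n-2(1+h_0)^n+1\to0\quad\text{in probability.}$$

The positive part of $\bar P_\theta-\bar Q_\theta$ has mass at most

$$\bar P_\theta(\mathcal A^c)+E^\nu\int(f^{\otimes n}-F^{\otimes n})_+ .$$

This tends to zero by Lemma A.6(i) and bounded convergence. The negative part is no larger, because $\bar Q_\theta$ has mass at most 1. Together with (A.6), this proves $\|\bar P_1-\bar P_{-1}\|_1\to0$.

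For any estimator $\tilde c$, the events $\{|\tilde c-c_*|<|c_*|\}$ and $\{|\tilde c+c_*|<|c_*|\}$ are disjoint. Therefore

$$\max_{\theta=\pm1}\bar P_\theta(|\tilde c-\theta c_*|\ge|c_*|)\ge\frac12-\frac14\|\bar P_1-\bar P_{-1}\|_1 .$$

By Lemma A.5, both mixtures are supported on $\mathcal P_0$, and $|c_*|>\rho_n(t)$ for large $n$. □

**Proof of Proposition 1.** Use $N=\lceil n^{2/(2s+1)}\rceil$ equal cells. If $d_2=1$, let $U(V)$ be the average over $i\ne j$ of

$$\tfrac12N\,I(X_i,X_j\text{ lie in the same cell})\,(\mathbf T_i-\mathbf T_j)(V_i-V_j).$$

If $f$ is known, let $U(V)$ be the average of $\mathbf T_iV_i-\mathbf T_i\pi(\mathbf X_i,\mathbf X_j)V_j$, where $\pi$ is the kernel of the projection onto the additive step functions.

In both cases $EU(V_0)=O(N^{-s})$ by (B1) and (B5), and the matrix with columns $EU(T_l)$ is at least $C_0^{-1}I$ by (B4). For $V\in\{V_0,T_1,\ldots,T_{d_1}\}$, the kernel of $U(V)$ has second moment $O(N)$, and its conditional means given one observation have second moment $O(1)$. By Hoeffding's decomposition, the variance is $O(n^{-1}+Nn^{-2})$. The solution of $U(Y-\tilde{\mathbf c}^T\mathbf T)=0$ therefore has error $O_p(N^{-s}+N^{1/2}/n)=O_p\{n^{-2s/(2s+1)}\}$. □

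## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bornemann, F.A., Deuflhard, P., 1996. The cascadic multigrid method for elliptic problems. Numer. Math. 75, 135–152.

Donald, S.G., Newey, W.K., 1994. Series estimation of semilinear models. J. Multivariate Anal. 50, 30–40.

Li, Q., 2000. Efficient estimation of additive partially linear models. Internat. Econom. Rev. 41, 1073–1092.

Ma, S., Yang, L., 2011. Spline-backfitted kernel smoothing of partially linear additive model. J. Statist. Plann. Inference 141, 204–219.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization. Kluwer, Boston.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

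Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electron. J. Statist. 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Slepian, D., 1972. On the symmetrized Kronecker power of a matrix and extensions of Mehler's formula for Hermite polynomials. SIAM J. Math. Anal. 3, 606–616.

Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Winther, R., 1980. Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal. 17, 14–17.
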